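# A superquadratic method at singular solutions: square-root regularity suffices exactly up to corank four

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider the second-order Taylor method for a finite-dimensional equation $F(x)=0$. We assume that $\nabla^2F$ is $\alpha$-center-Hölder at a solution and that the quadratic model there is metrically regular with exponent $1/2$. If the range of the Jacobian has codimension at most four, then from every nearby point the method admits a sequence converging with order $1+\alpha/2$. For every codimension at least five there is a polynomial $F$ satisfying the same hypotheses for which the first step has no solution from some points arbitrarily close to the root.

*Keywords and phrases.* Superquadratic method, singular solution, Hölder metric regularity, open quadratic map, Hopf map.

*2020 Mathematics Subject Classification.* Primary: 65H10, 49J53. Secondary: 14P25, 15A63.

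RESUMEN. Estudiamos el método de Taylor de segundo orden para ecuaciones en dimensión finita, con segunda derivada $\alpha$-Hölder en la solución y modelo cuadrático métricamente regular de exponente $1/2$. Si el corrango es a lo sumo cuatro, desde todo punto cercano existe una sucesión del método que converge con orden $1+\alpha/2$. Para cada corrango mayor damos un contraejemplo polinomial.

## 1. Introduction

This paper deals with the approximation of a solution $x^*$ of

$$F(x)=0, \tag{1.1}$$

where $F$ maps an open subset of $\mathbf R^N$ into $\mathbf R^m$, by the method

$$0=F(x_n)+\nabla F(x_n)(x_{n+1}-x_n)+\tfrac12\nabla^2F(x_n)(x_{n+1}-x_n)^2. \tag{1.2}$$

Geoffroy and Piétrus [13] and Argyros [3] obtained convergence of order $2+\alpha$, allowing also a set-valued term in (1.1). Their regularity hypothesis is the Aubin continuity of the inverse of the quadratic model, which for (1.1) is

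$$Q(x)=\nabla F(x^*)(x-x^*)+\tfrac12\nabla^2F(x^*)(x-x^*)^2. \tag{1.3}$$

The quadratic term plays no part in this hypothesis, which holds exactly when the *corank* $k=m-\operatorname{rank}\nabla F(x^*)$ is zero. It first matters when the Lipschitz exponent $1$ is lowered to $1/2$. Is the method still well defined then?

We show that it always is for $k\le4$, and that it need not be for any $k\ge5$. The positive part rests on the following fact: an open quadratic map $\mathbf R^d\to\mathbf R^k$ with $1\le k\le4$ and no nontrivial zero exists only for $(d,k)=(2,2),(4,3),(4,4)$, and is then homotopically nontrivial. The negative part uses an explicit map $\mathbf R^7\to\mathbf R^5$.

Later results on related methods assume ordinary metric regularity [20], concern corank one [10], or assume that the iterates exist [8, Theorem 6.2]. Hölder and square-root regularity are studied in [11], [4]. Solvability near a singular point is known when the second-order term has a regular zero [6], [19], under a degree condition [5], or when the fibres are acyclic [19, Theorem 4.1]. We assume none of these. Arutyunov and Zhukovskiy [5] showed that mere surjectivity of a quadratic map is unstable. To our knowledge, the threshold for square-root regular maps is new.

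Section 2 contains definitions and lemmas on quadratic maps. The convergence theorem and the counterexamples are in Section 3.

## 2. Preliminaries

All spaces are Euclidean, and $U(x,r)$ is a closed ball. A *quadratic map* $q:\mathbf R^d\to\mathbf R^k$ is homogeneous of degree two. It is *anisotropic* if it vanishes only at $0$. We write $\lambda q=\langle\lambda,q\rangle$ and denote the number of positive eigenvalues of this form by $\operatorname{ind}\lambda$. This index is lower semicontinuous in $\lambda$.

**Definition 2.1.** *A map $P$ is square-root regular at $\bar x$ if, for some $M$,*

$$\operatorname{dist}(x,P^{-1}(y))\le M\|P(x)-y\|^{1/2} \tag{2.1}$$

*for all $(x,y)$ near $(\bar x,P(\bar x))$.*

If a quadratic map has this property at $0$, then by scaling (2.1) holds for all $x,y$. We then simply call the map square-root regular. Such a map is open and onto.

**Definition 2.2.** *A continuous map $P$ with $P(0)=0$ is stable if for each $j\ge0$ there are $\kappa,r_0>0$ with the following property. Let $0<r\le r_0$ and $D_r=\{(x,z):\|x\|\le r,\ z\in\mathbf R^j,\ \|z\|\le r^2\}$. Then*

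$$(P(x),z)=g(x,z) \tag{2.2}$$

*has a solution in $D_r$ whenever $g$ is continuous on $D_r$ and $\|g\|\le\kappa r^2$.*

For a quadratic map it suffices, by scaling, to find for each $j$ one compact set in which (2.2) is solvable for all sufficiently small continuous $g$.

Let $P(x)=Ax+b(x)+o(\|x\|^2)$ be continuous, with $A$ linear and $b$ quadratic. Let $\pi$ be the orthogonal projection onto $(\operatorname{im}A)^\perp$. The *reduced map* of $P$ at $0$ is $q=\pi b:\ker A\to(\operatorname{im}A)^\perp$. At other points it is defined by translation.

**Lemma 2.3.** (a) *If $P$ is square-root regular at $0$, so is $q$.* (b) *If $q$ is stable, so is $P$.*

*Proof.* (a) Fix $\xi\in\ker A$ and $\eta\in(\operatorname{im}A)^\perp$. For small $t>0$, (2.1) gives $\xi_t$ with

$$P(t\xi_t)=P(t\xi)+t^2(\eta-q(\xi)),\qquad\|\xi_t-\xi\|\le M\|\eta-q(\xi)\|^{1/2}.$$

Hence $A\xi_t=O(t)$ and $\pi b(\xi_t)=\eta+o(1)$. Any cluster point of $\xi_t$ as $t\to0$ lies in $q^{-1}(\eta)$.

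(b) For $\xi\in\ker A$ and $\zeta\in\operatorname{im}A$ put $x=t\xi+t^2A^+(\zeta-b(\xi))$, where $A^+$ is the pseudoinverse. Then $t^{-2}P(x)\to q(\xi)+\zeta$ uniformly on bounded sets. Put $r=2t$ and $z=t^2z'$, and divide (2.2) by $t^2$. For small $t$, stability of $q$ on $D_1$, with the extra variables $(\zeta,z')$, gives a solution whenever $\|g\|\le\kappa t^2/2$. □

We use the following known results.

(T1) The Jacobian determinant of an open polynomial map $\mathbf R^k\to\mathbf R^k$ does not change sign [12], [9].

(T2) The Hopf map generates $\pi_3(S^2)=\mathbf Z$, and its $j$-th suspension generates $\pi_{3+j}(S^{2+j})=\mathbf Z/2$ for $j\ge1$ [15].

(T3) Let $p:\mathbf R^d\to\mathbf R^2$ be quadratic, with some $\lambda p$ nondegenerate. Then $p$ is a direct sum of blocks, each either nondegenerate for all $\lambda\ne0$ or of the form

$$\sigma(\lambda)\sum_{a+b=s+1}x_ax_b+\tau(\lambda)\sum_{a+b=s}x_ax_b\qquad(1\le a,b\le s), \tag{2.3}$$

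where $\sigma,\tau$ are independent linear forms [16]. The two zeros of $\sigma$ on $S^1$ are the *roots* of the block. Away from its roots, an *odd* block (one with $s$ odd) has index $(s+\operatorname{sign}\sigma)/2$, and any other block has index half its size.

(T4) A nondegenerate quadratic form over $\mathbf R(t)$ in at least three variables which is indefinite at every ordering has a nontrivial zero [21]. Two real quadratic forms $p_1,p_2$ vanish on a common plane if $p_1+tp_2$ vanishes on a plane over $\mathbf R(t)$ [2].

For the next two lemmas let $p:\mathbf R^d\to\mathbf R^2$ be any quadratic map with $d\ge5$. Put

$$Z=p^{-1}(0)\cap S^{d-1},\qquad\Omega=\{\lambda\in S^1:\operatorname{ind}\lambda\ge d-2\}.$$

The set $\Omega$ is open and disjoint from $-\Omega$. We call its components *arcs*. An arc is *flat* if the index equals $d-2$ throughout it.

Homology and cohomology have real coefficients. A continuous $f:Z\to\mathbf C\setminus\{0\}$ defines a class $[f]\in H^1(Z)$, which vanishes exactly when $f$ has a continuous argument. For $\lambda\in\Omega$ choose a subspace $W$ of dimension $d-2$ on which $\lambda p$ is positive definite, and a real-linear $\ell:\mathbf R^d\to\mathbf C$ with kernel $W$. Then $\ell$ has no zero on $Z$.

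The first lemma is an equivariant case of Agrachev's method for systems of quadrics [1]. See [7] for the use of that method with three quadrics.

**Lemma 2.4.** *Up to sign, $[\ell]$ depends only on the arc $J$ containing $\lambda$; denote it by $\gamma_J$. It vanishes if $J$ is not flat. The classes of the flat arcs form a basis of the subspace of $H^1(Z)$ fixed by the antipodal map.*

*Proof.* The set $B=\{(\lambda,x)\in S^1\times S^{d-1}:\lambda p(x)>0\}$ fibres over $S^{d-1}\setminus Z$ with half circles as fibres. Alexander duality therefore gives $H^1(Z)\cong H_{d-3}(B)$, and $[\ell]$ corresponds, up to sign, to the unit sphere of $W$. The antipodal map of $S^{d-1}$ has degree $(-1)^d$, so the fixed classes correspond to its $(-1)^d$-eigenspace in $H_{d-3}(B)$.

The part $B_\lambda$ of $B$ over $\lambda$ is equivariantly homotopy equivalent to $S^{\operatorname{ind}\lambda-1}$. Cut $S^1$ at finitely many points $\mu$ into open intervals $I$ of constant signature. Then $B_I\simeq B_\lambda$ for $\lambda\in I$. Each $B_\mu$ is a two-sided hypersurface in $B$, so the pair $(B,\bigcup B_I)$ gives an exact sequence

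$$\bigoplus_\mu H_{d-3}(B_\mu)\to\bigoplus_IH_{d-3}(B_I)\to H_{d-3}(B)\to\bigoplus_\mu H_{d-4}(B_\mu).$$

The first map sends a cycle to the difference of its translates into the two adjacent intervals.

The antipodal map acts by $(-1)^d$ on the first two terms and by $(-1)^{d-1}$ on the last. So the eigenspace is the cokernel of the first map. This has one generator for each interval of index $d-2$. A point $\mu$ of index $d-2$ identifies the two adjacent generators, an interval of larger index contributing zero. Exactly one generator survives for each flat arc, and none for the other arcs. □

**Lemma 2.5.** *Suppose that no open half circle contains all the flat arcs. Then for any signs $\epsilon_J=\pm1$ there is an oriented plane $L\subset p^{-1}(0)$ on whose unit circle $\gamma_J$ takes the value $\epsilon_J$, for every flat $J$.*

*Proof. Step 1.* Let $\rho$ be the maximal rank of the forms $\lambda p$. Choose $\lambda_1,\lambda_2,\lambda_3$ in flat arcs, with $\lambda_jp$ of rank $\rho$, so that $0$ is interior to their triangle. Then $\lambda_1,-\lambda_3,\lambda_2,-\lambda_1$ lie in this order on a half circle.

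Restrict $p$ to a common complement of the three kernels. The indices at these four points alternate between $d-2$ and $\rho-d+2$. By (T3) there are at least $3(2d-4-\rho)$ odd blocks, so $4\rho\ge6d-12$. Hence $\rho=d\in\{5,6\}$, and $p$ has at least $3(d-4)$ odd blocks.

*Step 2.* We claim that the index never exceeds $d-2$. Otherwise some nondegenerate $\lambda_0p$ has index at least $d-1$. After renumbering, $\lambda_0$ lies between $\lambda_1$ and $-\lambda_3$. The same count now gives at least $1+(d-3)+2(d-4)$ odd blocks. So $d=5$, all blocks have size one, and just one of them has a root between $\lambda_1$ and $\lambda_0$. But then $\lambda_0$ belongs to the flat arc of $\lambda_1$, a contradiction.

Thus every nondegenerate $\lambda p$ has at least two eigenvalues of each sign. By (T4) we can split two hyperbolic planes off $p_1+tp_2$, so $p$ vanishes on a real plane $L$. Since $L$ meets each $W$ only at $0$, each $\gamma_J$ takes the value $\pm1$ on its unit circle.

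*Step 3.* Assume first that every endpoint of an arc is a root of an odd block. Define $\gamma_J$ using a point $\lambda\in J$ that is not a root, with $W$ a sum of subspaces of the blocks. Changing the sign of all variables of one block preserves $p$ and $W$. It multiplies $\gamma_J$ by $(-1)^\nu$, where $\nu$ is the number of negative eigenvalues of that block at $\lambda$. For an odd block, this factor is opposite on the two half circles between its roots.

Fix $J$, and apply this operation for one odd block at each of its endpoints. The resulting factor has one value on $J\cup(-J)$ and the opposite value on the rest of the circle. No arc meets $-J$. So, reversing the orientation of $L$ if necessary, we have changed the value of $\gamma_J$ and of no other class. All signs are obtained in this way.

*Step 4.* Otherwise some endpoint $\mu$ is a root of a block (2.3) with $s$ even, and of no odd block. By Step 1, $d=5$ and there is just one such block, $\tau x_1^2+2\sigma x_1x_2$. Its index is $1$ everywhere except at $\mu$, where it is $0$.

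Add $\varepsilon\tau x_2^2$ to this block, with $\varepsilon>0$ small. It splits into two blocks of size one. The total index becomes $2$ on a short interval around $\mu$ and $3$ on a short interval around $-\mu$, and is unchanged elsewhere. The points $\lambda$ defining the $\gamma_J$ still lie in distinct flat arcs, and the same maps $\ell$ can be used. By (T4) and Step 3, the perturbed map has a plane with the prescribed signs. A cluster point of these planes as $\varepsilon\to0$ is the required $L$. □

Let $x^*$ solve (1.1). Our hypotheses are:

(A1) $F$ is of class $C^2$ on a ball $V$ centered at $x^*$;

(A2) $\|\nabla^2F(x)-\nabla^2F(x^*)\|\le K_0\|x-x^*\|^\alpha$ on $V$, where $K_0>0$ and $0<\alpha\le1$;

(A3) the model $Q$ in (1.3) is square-root regular at $x^*$.

**Remark 2.6.** Condition (A2) is the center-Hölder condition of [3]; the full Hölder condition is not needed. Condition (A3) weakens hypothesis (A5) of [3]. Any exponent larger than $1/2$ in (2.1) would force $k=0$, because $\pi Q(x)=O(\|x-x^*\|^2)$.

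## 3. Local convergence analysis of method (1.2)

Our main result is the following.

**Theorem 3.1.** (a) *Assume* (A1)–(A3)*, and let $k\le4$ or $N=m$. There are $c,\delta>0$ such that every $x_0\in U(x^*,\delta)$ starts a sequence satisfying (1.2) which converges to $x^*$, with*

$$\|x_{n+1}-x^*\|\le c\|x_n-x^*\|^{1+\alpha/2}\qquad(n\ge0). \tag{3.1}$$

(b) *For every $k\ge5$ there is a polynomial map $F$ of corank $k$ at $x^*$, satisfying* (A1)–(A3)*, for which (1.2) has no solution $x_1\in\mathbf R^N$ when $x_0$ lies in a certain open set with $x^*$ in its closure. For $k=5$ one can take $(N,m)=(7,5)$. For some $k$ one can take $N=m+1$.*

The case $N=m$ needs only (T1) and degree theory, and is included for comparison with the last assertion. We first prove two propositions.

**Proposition 3.2.** *Let $q:\mathbf R^d\to\mathbf R^k$, $k\ge1$, be an open anisotropic quadratic map. If $k\le4$, then $(d,k)$ is $(2,2)$, $(4,3)$ or $(4,4)$. If $k\le4$ or $d=k$, then neither $q/\|q\|:S^{d-1}\to S^{k-1}$ nor any of its suspensions is null-homotopic.*

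*Proof.* By homogeneity $q$ is onto, so $d\ge k$. An anisotropic form is definite, so $k\ge2$. We use the following observation:

(∗) For every plane $\Pi\subset\mathbf R^k$, the map $q:S^{d-1}\cap q^{-1}(\Pi)\to\Pi\setminus\{0\}$ has no continuous argument.

Indeed, a continuous argument would attain its maximum at some $x$. By openness, a small positive rotation of $q(x)$ in $\Pi$ has a preimage near $x$. Normalizing this preimage gives a larger argument.

*The case $d=k$.* By (T1), the preimages of a regular value all count with the same sign, so the degree is nonzero. Suspension preserves the degree. An even self-map of $S^2$ has degree zero, so $(3,3)$ does not occur.

*The case $k=2$.* By (∗), $H^1(S^{d-1})\ne0$, so $d=2$.

*The case $k=3$, $d\ge4$.* Apply (∗) to $\Pi=\lambda^\perp$. The complement of $\{\lambda q=0\}$ in the sphere has the homotopy type of $S^{\operatorname{ind}\lambda-1}\sqcup S^{\operatorname{ind}(-\lambda)-1}$. By Alexander duality, one of $\operatorname{ind}(\pm\lambda)$ equals $d-2$. For $d\ge5$, the disjoint open sets $\{\operatorname{ind}(\pm\lambda)\ge d-2\}$ would disconnect $S^2$. Hence $d=4$, and the index never exceeds $2$.

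If $\operatorname{ind}\lambda=2$ and $x\ne0$ lay in the kernel of $\lambda q$, then $\lambda+tq(x)$ would have index at least $3$ for small $t>0$. So all the forms $\lambda q$, $\lambda\ne0$, are nondegenerate. Therefore $q/\|q\|:S^3\to S^2$ is a submersion, and thus a bundle with one-dimensional fibres. It induces an isomorphism on $\pi_3$, and (T2) applies.

*The case $k=4$, $d\ge5$.* We construct a continuous unit tangent field on $S^2$, which is impossible.

For $u\in S^2\subset\mathbf R^3\times\{0\}$ let $\Gamma_u=S^2\cap u^\perp$. Let $p_u$ be the projection of $q$ onto the plane of $\Gamma_u$, and let $Z_u$ be its zero set in $S^{d-1}$. The even function $\theta_u=uq+iq_4$ has no zero on $Z_u$. By (∗) and Lemma 2.4,

$$0\ne[\theta_u]=\sum_{J\text{ flat}}a_J\gamma_J, \tag{3.2}$$

with unique coefficients. Call $J$ *active* if $a_J\ne0$.

We claim that the active arcs lie in an open half circle. If not, Lemma 2.5 applies. On the unit circle of a plane $L$, the function $\theta_u$ is a combination of $e^{2it}$, $1$ and $e^{-2it}$, so its winding number is $0$ or $\pm2$. Thus

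$$\sum_J\epsilon_Ja_J\in\{0,\pm2\}\quad\text{for all signs }\epsilon_J.$$

It follows that the $a_J$ are integers and $\sum|a_J|\le2$. So at most two arcs are active. Since $\Omega\cap(-\Omega)=\emptyset$, any two arcs lie in an open half circle. This proves the claim.

Now define

$$E_u=\{y\in\Gamma_u:\text{ every active arc contains some }\lambda\text{ with }\langle\lambda,y\rangle>0\}.$$

Let $y_0$ be the midpoint of a half circle as in the claim. Then $y_0\in E_u$. The complement of $E_u$ is the union, over the active $J$, of the closed connected sets $\{y:\langle\lambda,y\rangle\le0\text{ for all }\lambda\in J\}$. Each contains $-y_0$, and there is at least one. Hence $E_u$ is a nonempty open interval of $\Gamma_u$, different from $\Gamma_u$.

The set $E=\{(u,y):y\in E_u\}$ is open in the unit tangent bundle. To see this, fix $(u,y)\in E$. For each active $J$ choose $\lambda_J\in J$ with $\langle\lambda_J,y\rangle>0$, together with $W_J$ and $\ell_J$ representing $\gamma_J$. The compact semialgebraic set $Z_u$ is a neighborhood deformation retract. So $[\theta_u]=\sum a_J[\ell_J]$ holds on a compact neighborhood of $Z_u$ where these functions have no zeros.

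For $(u',y')$ near $(u,y)$, this neighborhood contains $Z_{u'}$, and $[\theta_{u'}]=[\theta_u]$ on it. There are also points $\lambda_J'\in\Gamma_{u'}$ with $\lambda_J'q$ positive definite on $W_J$ and $\langle\lambda_J',y'\rangle>0$. By Lemma 2.4, every active arc for $u'$ contains one of the $\lambda'_J$. Hence $(u',y')\in E$.

Being open with nonempty fibres, $E$ has local continuous sections. Average them with a partition of unity, using arc length in $E_u$ as the coordinate. The average is continuous, because a compact subinterval of a fibre stays in $E$ under a small change of $u$. This is the announced tangent field. □

**Proposition 3.3.** *A square-root regular quadratic map $q:\mathbf R^d\to\mathbf R^k$ is stable if $k\le4$ or $d=k$.*

*Proof.* We use induction on $k$. For $k=0$ this is Brouwer's theorem. Let $k\ge1$. The map $q$ is invariant under translation by the subspace $R=\{h:\nabla q(h)=0\}$. Restricting to $R^\perp$, we may assume $R=\{0\}$. For $d=k$ this already holds, since $q$ is onto.

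Suppose $q(h)=0$ for some $h\ne0$. Since $\nabla q(h)\ne0$, the reduced map of $P=q(h+\cdot)$ has a target of dimension less than $k$. If $d=k$, its source and target have equal dimension. By Lemma 2.3(a) and induction it is stable, and so is $P$ by Lemma 2.3(b). Thus (2.2) for $q$ is solvable in a fixed compact set for all small $g$, and $q$ is stable.

Suppose instead that $q$ is anisotropic. On $\partial D_1$ the map $(q(x),z)$ has no zero and represents the $j$-th suspension of $q/\|q\|$. If (2.2) had no solution in $D_1$ for a sufficiently small $g$, this suspension would be null-homotopic, contrary to Proposition 3.2. □

*Proof of Theorem 3.1(a).* Take $x^*=0$. By Lemma 2.3 and Proposition 3.3, $Q$ is stable. Let $\kappa,r_0$ be its constants for $j=0$. Put $c=(5K_0/\kappa)^{1/2}$, and choose $\delta\le r_0$ with $U(0,\delta)\subset V$ and $c\delta^{\alpha/2}\le1/2$.

If $x_n=0$, take $x_{n+1}=0$. Let $0<e=\|x_n\|\le\delta$. Equation (1.2) reads $Q(x_{n+1})+T(x_{n+1})=0$, where $T$ is the second-order Taylor polynomial of $F-Q$ at $x_n$. By (A2),

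$$\|\nabla^j(F-Q)(x_n)\|\le K_0e^{2+\alpha-j}\qquad(j=0,1,2).$$

Hence $\|T\|\le5K_0e^{2+\alpha}=\kappa r^2$ on $U(0,e)$, where $r=ce^{1+\alpha/2}\le e/2$. Stability gives a solution $x_{n+1}\in U(0,r)$, and induction completes the proof. □

Lemma 2.3 and Proposition 3.3 also apply to $F$ itself, and give a second-order form of Graves' theorem.

**Corollary 3.4.** *Let $F$ be of class $C^2$ and square-root regular at a zero $x^*$ of corank at most four. There is $\kappa>0$ such that, for all small $r>0$, the equation $F(x)=g(x)$ has a solution in $U(x^*,r)$ whenever $g$ is continuous there and $\|g\|\le\kappa r^2$.*

**Remark 3.5.** The exponent in (3.1) cannot be increased. Take $F(z)=z^2+|z|^{2+\alpha}$ on $\mathbf C=\mathbf R^2$. The Taylor polynomial of $|z|^{2+\alpha}$ at $x_0$ has the value $\frac12\alpha(1+\alpha)|x_0|^{2+\alpha}$ at $0$. Therefore any solution $x_1=o(|x_0|)$ of (1.2) satisfies $|x_1|^2\sim\frac12\alpha(1+\alpha)|x_0|^{2+\alpha}$. Note also that, as in [3], [13], the theorem asserts the existence of a sequence and gives no rule for selecting it.

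For part (b) we need two more lemmas.

**Lemma 3.6.** *Let $q:\mathbf R^N\to\mathbf R^m$, $N\ge m\ge2$, be an anisotropic quadratic map. Suppose that at every $x\ne0$ either $\nabla q(x)$ is onto, or it has corank one and the reduced map is an indefinite form. Then $q$ is square-root regular.*

*Proof.* Near points of the first kind, (2.1) follows from the implicit function theorem. Near a point of the second kind, choose coordinates in which $q=(y',f(y',\xi))$, with $f$ scalar and $\nabla^2_\xi f$ indefinite. There are unit vectors $e_\pm$ and $\gamma>0$ with $\pm\nabla_\xi^2f(e_\pm,e_\pm)\ge2\gamma$ on a neighborhood.

From any nearby point, a step of small length $t$ along one of $e_+,-e_+$ raises $f$ by at least $\gamma t^2$. A step along one of $e_-,-e_-$ lowers it by at least as much. Correcting first $y'$ and then $f$, by the intermediate value theorem, gives (2.1) locally.

By compactness and homogeneity, there is $\eta>0$ such that (2.1) holds whenever $\|y-q(x)\|\le\eta\|x\|^2$. The image of $q/\|q\|$ is open and closed in $S^{m-1}$, so $q$ is onto. By anisotropy, preimages of $y$ have norm $O(\|y\|^{1/2})$. If $\|y-q(x)\|>\eta\|x\|^2$, then $\|x\|^2$ and $\|y\|$ are both $O(\|y-q(x)\|)$, and (2.1) follows again. □

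**Lemma 3.7.** *Let $q:\mathbf R^N\to\mathbf R^m$, $N>m$, be an anisotropic quadratic map. Suppose that $q(x)+Ax+a$ has no zero, where $A$ is linear and $a\in\mathbf R^m$. Take a unit vector $e\in\ker A$, put $s=\langle e,x\rangle$, and let*

$$F(x)=q(x)-s^2Ax+\tfrac13s^4a. \tag{3.3}$$

*Then $Q=q$ at $x^*=0$, and for all small $\tau\ne0$, (1.2) has no solution $x_1$ when $x_0$ is sufficiently close to $\tau e$.*

*Proof.* The second-order Taylor polynomial of $F$ at $\tau e$ is

$$\big[q(x)+\tau^2Ax+\tau^4a\big]-2\tau sAx+\big(2\tau^2s^2-\tfrac83\tau^3s\big)a.$$

The quadratic map $(x,t)\mapsto q(x)+tAx+t^2a$ is anisotropic. So the bracket has norm at least $\gamma(\|x\|^2+\tau^4)$ for some $\gamma>0$. The other terms are $O(|\tau|)(\|x\|^2+\tau^4)$. Thus the polynomial has norm at least $\frac\gamma2(\|x\|^2+\tau^4)$ on all of $\mathbf R^N$, and it remains without zeros under a small change of its coefficients. □

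The following two examples prove Theorem 3.1(b).

**Example 3.8.** Write a quaternion $v\in\mathbf H$ as $z_1+z_2\mathbf j$ with $z_1,z_2\in\mathbf C$, and put $\beta(v)=z_1^2\mathbf j$. Then $|\beta(v)|\le|v|^2$ and $\|\nabla\beta(v)\|\le2|v|$. For $0\le\varepsilon\le1/2$ consider the following deformation of the quaternionic Hopf map:

$$\tilde q(v,w)=\Big(\tfrac12(|v|^2-\varepsilon|w|^2),\ wv+\beta(v)\Big)\in\mathbf R\times\mathbf H. \tag{3.4}$$

It is anisotropic for $\varepsilon>0$, because $|wv|\ge\sqrt2|v|^2$ where the first component vanishes. Let $q:\mathbf R^7\to\mathbf R^5$ be its restriction to $w=u\in\operatorname{Im}\mathbf H$. We show that Lemma 3.6 applies for small $\varepsilon>0$.

A vector $(\sigma,\lambda)\ne0$ is orthogonal to the range of $\nabla q(v,u)$ exactly when

$$\operatorname{Im}(\lambda\bar v)=\sigma\varepsilon u,\qquad\sigma v-u\lambda=-\nabla\beta(v)^T\lambda. \tag{3.5}$$

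For $\varepsilon>0$ this is impossible when $v=0$ and $u\ne0$. If $v\ne0$, then $\lambda\ne0$. So we may normalize $|v|=|\lambda|=1$, and we now allow $\varepsilon=0$ as well.

Put $\mu=\langle\lambda,v\rangle$, so that $\lambda\bar v=\mu+\sigma\varepsilon u$. Multiplying the second equation on the right by $\bar v$ gives

$$\big|\sigma(1+\varepsilon|u|^2)-\mu u\big|\le2.$$

The real part yields $|\sigma|\le2$ and $|\sigma\varepsilon u|\le\sqrt\varepsilon$, so $\mu^2\ge1-\varepsilon$. The imaginary part then yields $|u|\le3$. Since $\mu$ never vanishes, the corank is one. The normalized solutions $(\varepsilon,v,u,\sigma,\lambda)$ of (3.5) form a compact set, on which $\ker\nabla q$ varies continuously. It is therefore enough to check indefiniteness at $\varepsilon=0$.

There we may take $\lambda=v$, and (3.5) gives $\sigma=-2\langle\beta(v),v\rangle$. The kernel consists of the pairs $(h,l)$ with $h\perp v$ and $lv=-uh-\nabla\beta(v)h$. It has dimension three, so every $h\perp v$ occurs. Moreover $\langle v,lh\rangle=-\langle lv,h\rangle=\langle\nabla\beta(v)h,h\rangle$. With $h=h_1+h_2\mathbf j$, the reduced form is therefore a nonzero multiple of

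$$\tfrac\sigma2|h|^2+\langle v,lh+\beta(h)\rangle=\operatorname{Re}\big(h_1^2\bar z_2+2z_1h_1\bar h_2-z_1^2\bar z_2|h|^2\big). \tag{3.6}$$

Write $z_1=ae^{i\phi_1}$ and $z_2=be^{i\phi_2}$ with $a,b\ge0$, $a^2+b^2=1$, and put $\phi=2\phi_1-\phi_2$. Parametrize $v^\perp$ by $h_1=(br+is)e^{i\phi_1}$, $h_2=(-ar+it)e^{i\phi_2}$. Then (3.6) becomes

$$\cos\phi\,\big[b(b^2-3a^2)r^2-b(1+a^2)s^2+2ast-a^2bt^2\big]-2\sin\phi\;r\big[(b^2-a^2)s-abt\big].$$

This form is always indefinite:

- If $a\cos\phi\ne0$, its restriction to $r=0$ has determinant $-a^6\cos^2\phi<0$.
- If $a=0$, it equals $\operatorname{Re}\big(e^{i\phi}(r+is)^2\big)$.
- If $\cos\phi=0$, it is a product of two independent linear forms.

Hence $q$ is square-root regular for small $\varepsilon>0$. On the other hand,

$$q(v,u)+\big(-\tfrac12\varepsilon t^2,\ tv\big)=\tilde q(v,u+t)$$

has no zero for real $t\ne0$. In particular, Corollary 3.4 fails at corank five even for affine $g$. Let $u_1$ be the first coordinate of $u$. Lemma 3.7 gives the map required in Theorem 3.1(b):

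$$F(v,u)=\Big(\tfrac12|v|^2-\tfrac\varepsilon2|u|^2-\tfrac\varepsilon6u_1^4,\ \ (u-u_1^2)v+z_1^2\mathbf j\Big). \tag{3.7}$$

For $k>5$, append $k-5$ equations $s_j^2-t_j^2=0$ in new variables. Each is square-root regular and raises the corank by one.

The form (3.6) is half the Hessian of $\operatorname{Re}(z_1^2\bar z_2)/|v|^2$. The choice of $\beta$ was suggested by Lawson's cubic [17] and by the study of homogeneous functions of degree one with indefinite Hessian [14].

**Example 3.9.** Let $H:\mathbf R^4\to\mathbf R^3$ be the quadratic Hopf map, and let $q_0(\xi,z)=(H(\xi),z^2)$ with $z\in\mathbf C$. Lemma 3.6 applies to both factors, so $q_0:\mathbf R^6\to\mathbf R^5$ is square-root regular. Its class in $\pi_5(S^4)$ is twice the generator, and so vanishes by (T2). Hence $q_0+g$ has no zero for some continuous $g$ with compact support. By uniform approximation we may take $g$ piecewise affine, with finitely many pieces.

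Each component of $g$ is a maximum of minima of affine functions [18]. Since $2\max(a,b)=a+b+|a-b|$, we can write

$$g(x)=\ell_0(x)+\sum_{j=1}^sc_jw_j,\qquad w_j=\Big|\ell_j(x)+\sum_{i<j}c_{ji}w_i\Big|,$$

with affine maps $\ell_j$, vectors $c_j$ and real numbers $c_{ji}$. Consider the following system in $x\in\mathbf R^6$ and $\zeta\in\mathbf C^s$:

$$q_0(x)+\sum_jc_j|\zeta_j|^2+\ell_0(x)=0,\qquad\zeta_j^2-\sum_{i<j}c_{ji}|\zeta_i|^2-\ell_j(x)=0\quad(1\le j\le s).$$

It has no solution, because the last $s$ equations force $|\zeta_j|^2=w_j$.

Its quadratic part $q:\mathbf R^{6+2s}\to\mathbf R^{5+2s}$ is anisotropic, by its triangular form. It is also square-root regular. To change its value by a vector of norm $\eta$, correct $\zeta_1,\dots,\zeta_s,x$ in this order. Since $\big||\zeta'|^2-|\zeta|^2\big|\le|\zeta'^2-\zeta^2|$, each of $\zeta_1^2,\dots,\zeta_s^2,q_0(x)$ has to change by $O(\eta)$. So each variable need move only by $O(\eta^{1/2})$.

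Lemma 3.7 now gives an example with $N=m+1$, which completes the proof of Theorem 3.1. We do not know the least corank of such an example.
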